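# A Short Proof of the Wasserstein Bounds for Completely Random Measures

Claude

*Autonomous unpublished manuscript*

*Una Dimostrazione Breve dei Limiti di Wasserstein per Misure Completamente Aleatorie*

**Abstract** Catalano, Lijoi and Prünster bounded the Wasserstein distance of order one between the masses that two completely random measures assign to a half-line. The measures are infinitely active, have finite mean, and have neither fixed atoms nor a deterministic part. We give a short, self-contained proof of their theorem. Each mass is written as the integral of a time-changed Poisson process. When the same process is used for both measures, the upper bound reduces to the mean of a Poisson variable. The argument needs no compound Poisson approximation, series representation or transport between infinite measures. The exact distances for Gamma random measures with a common rate or a common finite base measure follow.

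**Abstract** *Catalano, Lijoi e Prünster hanno ottenuto limiti per la distanza di Wasserstein di ordine uno tra le masse che due misure completamente aleatorie assegnano a una semiretta. Le misure hanno attività infinita e media finita, e sono prive di atomi fissi e di parte deterministica. Diamo una dimostrazione breve e autonoma del loro teorema. Ogni massa è scritta come integrale di un processo di Poisson con cambio di tempo. Usando lo stesso processo per entrambe le misure, il limite superiore si riduce alla media di una variabile di Poisson. Non servono approssimazioni di Poisson composto, rappresentazioni in serie o trasporto tra misure infinite. Ne seguono le distanze esatte per misure aleatorie Gamma con lo stesso tasso o la stessa misura base finita.*

**Key words:** Completely random measures, Coupling, Poisson process, Tail integral, Wasserstein distance.

## 1 Introduction

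Many nonparametric priors are built from a completely random measure, which is in turn specified by a Lévy intensity. To compare two such priors, one would like to control a distance between the random measures using the intensities alone. Catalano, Lijoi and Prünster [3, Theorem 1] did this for the Wasserstein distance between the masses of a half-line, assuming infinite activity and finite mean. Their lower bound is the difference of the means. Their upper bound is a limit of rescaled Wasserstein distances between the laws of the large jumps, and the theorem also asserts that this limit is finite.

The original approach rests on compound Poisson approximation and builds on Mariucci and Reiß [11]; see [4], where the upper bound is expressed as the $L^1$ distance between the tails of the Lévy measures. Later work views bounds of this kind as transport costs between measures of infinite mass. This is done for order two in [2] and for order one in [1], where a coupling of the intensities is lifted to a coupling of the random measures. A coupling can also be obtained by inverting the tails and matching the terms of two Ferguson–Klass series [6], as in the comonotonic coupling of [7]. For finite Lévy measures of equal mass, an argument based on convolution powers and lower semicontinuity appears in [9].

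These approaches compare the sizes of paired jumps. Here we compare the numbers of jumps above each level. These numbers are Poisson variables, and their integral over all levels is the mass of interest. Two Poisson variables with means $a$ and $b$, read from one Poisson process, differ on average by $|a-b|$. Integrating this identity over the levels gives the upper bound.

The contribution is this proof, and neither the bound nor the underlying coupling is new (see Remark 1). Driving several counting processes by time changes of one Poisson process is a classical device [5]. Integration over levels is the idea behind the formula for the Wasserstein distance on the line [12], and the passage from quantiles to counting functions is used for finite point configurations in [8].

Section 2 fixes the notation and proves the two elementary facts about the Wasserstein distance that are needed. Section 3 contains the theorem and its proof, and Section 4 treats the Gamma case.

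## 2 Preliminaries

For integrable real random variables $Y_1,Y_2$, or for their laws, the Wasserstein distance of order one is

$$W(Y_1,Y_2)=\inf\big\{\mathbb{E}|Z_1-Z_2| : Z_1\overset{\mathrm d}{=}Y_1,\ Z_2\overset{\mathrm d}{=}Y_2\big\}.$$

Every coupling satisfies $|\mathbb{E}Z_1-\mathbb{E}Z_2|\le\mathbb{E}|Z_1-Z_2|$, so

$$|\mathbb{E}Y_1-\mathbb{E}Y_2|\le W(Y_1,Y_2). \tag{1}$$

If $Y_i\ge0$ and $G_i(s)=\mathbb{P}(Y_i>s)$, we also have the classical formula [12]

$$W(Y_1,Y_2)=\int_0^{+\infty}|G_1(s)-G_2(s)|\,ds. \tag{2}$$

Indeed, $|Z_1-Z_2|=\int_0^{+\infty}|\mathbb{1}_{\{Z_1>s\}}-\mathbb{1}_{\{Z_2>s\}}|\,ds$, so every coupling costs at least the right-hand side of (2). For equality, take $V$ uniform on $(0,1)$ and $Z_i=\int_0^{+\infty}\mathbb{1}_{\{V<G_i(s)\}}\,ds$. Since $G_i$ is nonincreasing and right-continuous, $\{Z_i>s\}=\{V<G_i(s)\}$. This gives both the required marginals and the required cost.

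A completely random measure (CRM) on $\mathbb{R}$ gives independent masses to disjoint sets [10]. The setting of [3, Section 3] is that of CRMs determined by their Lévy intensity, with no fixed atoms and no deterministic part. Such a CRM can be represented as

$$\tilde\mu(B)=\int_{(0,+\infty)\times B}s\,\mathscr{N}(ds,dy), \tag{3}$$

where $\mathscr{N}$ is a Poisson random measure on $(0,+\infty)\times\mathbb{R}$ with intensity $\nu$. That is, on disjoint sets $C_1,\dots,C_k$ of finite intensity, the counts $\mathscr{N}(C_j)$ are independent Poisson variables with means $\nu(C_j)$.

We write $\nu_x(ds)=\nu(ds\times(-\infty,x])$. The CRM has *finite mean* if $\mathbb{E}\tilde\mu(\mathbb{R})<+\infty$, and it is *infinitely active* if $\nu_x((0,1])=+\infty$ for every $x\in\mathbb{R}$.

## 3 Wasserstein Bounds for Completely Random Measures

Consider two CRMs of the form (3) with finite mean, Poisson random measures $\mathscr{N}_i$ and intensities $\nu_i$. Fix $x\in\mathbb{R}$ and define the tail integrals

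$$U_i(s)=\nu_{i,x}((s,+\infty)),\qquad s>0,\quad i=1,2.$$

Under infinite activity, the laws of the large jumps are defined in [3] by choosing, for each $r>0$, a threshold $\varepsilon_{i,r}>0$ with $\nu_{i,x}([\varepsilon_{i,r},+\infty))=r$ and setting

$$\rho_{i,r,x}(ds)=\frac1r\,\mathbb{1}_{[\varepsilon_{i,r},+\infty)}(s)\,\nu_{i,x}(ds).$$

If $\nu_{i,x}$ has atoms, an exact threshold may not exist. In that case we take $\varepsilon_{i,r}$ with $U_i(\varepsilon_{i,r})\le r\le\nu_{i,x}([\varepsilon_{i,r},+\infty))$ and keep only enough of the atom at $\varepsilon_{i,r}$ to make $\rho_{i,r,x}$ a probability measure. The proof is the same in both cases.

Together, (4) and (5) below give the whole of [3, Theorem 1].

**Theorem 1.** *Let $\tilde\mu_1$ and $\tilde\mu_2$ be CRMs of the form (3) with finite mean. For every $x\in\mathbb{R}$,*

$$\left|\int_0^{+\infty}s\,(\nu_{1,x}-\nu_{2,x})(ds)\right|\le W\big(\tilde\mu_1((-\infty,x]),\tilde\mu_2((-\infty,x])\big)\le\int_0^{+\infty}|U_1(s)-U_2(s)|\,ds<+\infty. \tag{4}$$

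*If both CRMs are infinitely active, then*

$$\lim_{r\to+\infty}r\,W(\rho_{1,r,x},\rho_{2,r,x})=\int_0^{+\infty}|U_1(s)-U_2(s)|\,ds. \tag{5}$$

*Proof.* Put $X_i=\tilde\mu_i((-\infty,x])$, and let $N_i(s)=\mathscr{N}_i((s,+\infty)\times(-\infty,x])$ count the jumps larger than $s$. A jump of size $t$ is counted exactly at the levels $s\in(0,t)$, so Tonelli's theorem gives

$$X_i=\int_0^{+\infty}N_i(s)\,ds,\qquad \mathbb{E}X_i=\int_0^{+\infty}U_i(s)\,ds=\int_0^{+\infty}s\,\nu_{i,x}(ds). \tag{6}$$

The lower bound follows from (1). Moreover, each $U_i$ is integrable, which gives the finiteness in (4). Being nonincreasing, $U_i$ is also finite at every $s>0$.

Let $P$ be a unit-rate Poisson process. As $s$ decreases from $+\infty$, both $N_i(s)$ and $P(U_i(s))$ start from zero and have independent Poisson increments, whose means are the increments of $U_i$. They therefore have the same finite-dimensional laws. Their integrals then have the same law, because the integral over $(0,+\infty)$ of a nonincreasing $f\ge0$ is the increasing limit of the sums $2^{-n}\sum_{k=1}^{4^n}f(k2^{-n})$. Hence

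$$Z_i=\int_0^{+\infty}P(U_i(s))\,ds,\qquad i=1,2, \tag{7}$$

is a coupling of $X_1$ and $X_2$. Since $|P(a)-P(b)|$ is Poisson with mean $|a-b|$,

$$W(X_1,X_2)\le\mathbb{E}|Z_1-Z_2|\le\int_0^{+\infty}\mathbb{E}\big|P(U_1(s))-P(U_2(s))\big|\,ds=\int_0^{+\infty}|U_1(s)-U_2(s)|\,ds.$$

Finally, $r\rho_{i,r,x}((s,+\infty))=U_i(s)\wedge r$, because both sides equal $r$ for $s<\varepsilon_{i,r}$ and $U_i(s)$ for $s\ge\varepsilon_{i,r}$. By (2),

$$r\,W(\rho_{1,r,x},\rho_{2,r,x})=\int_0^{+\infty}|U_1(s)\wedge r-U_2(s)\wedge r|\,ds.$$

The integrand is the length of the part of $[0,r]$ lying between $U_1(s)$ and $U_2(s)$. It increases to $|U_1(s)-U_2(s)|$ as $r\to+\infty$, and monotone convergence gives (5). ∎

*Remark 1.* If $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of $P$, then $Z_i=\sum_k\mathrm{Leb}\{s>0:U_i(s)\ge\Gamma_k\}$, which is the Ferguson–Klass series [6]. Thus (7) is a form of the comonotonic coupling [7], and the saving comes from writing it as an integral.

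Working with the series requires inverting the tails, proving that the inverses carry Lebesgue measure to the Lévy measures, identifying the marginals by the Poisson mapping theorem, and computing the cost by Campbell's formula. Lifting a transport plan requires the last two steps, together with the construction of a plan between infinite measures. Approximation requires a bound for random sums and control of the discarded small jumps. None of these steps occurs above: the marginals of (7) come from the definition of a Poisson random measure, and the cost from the mean of a Poisson variable.

*Remark 2.* By (6), the lower bound in (4) equals $|\int_0^{+\infty}(U_1-U_2)\,ds|$. The two bounds therefore coincide, and give the exact distance, whenever $U_1-U_2$ does not change sign.

## 4 Gamma Completely Random Measures

Write $\tilde\mu\sim\mathrm{Ga}(b,\alpha)$ for the random measure (3) with intensity $s^{-1}e^{-bs}\,ds\,\alpha(dy)$, where $b>0$ and $\alpha$ is a finite measure on $\mathbb{R}$. Remark 2 yields both cases of [3, Theorem 2] at once.

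**Theorem 2.** *Let $\tilde\mu_i\sim\mathrm{Ga}(b_i,\alpha_i)$ with $\alpha_i$ finite, and put $A_i(x)=\alpha_i((-\infty,x])$ for $i=1,2$. If $b_1\le b_2$ and $A_1(x)\ge A_2(x)$, then*

$$W\big(\tilde\mu_1((-\infty,x]),\tilde\mu_2((-\infty,x])\big)=\frac{A_1(x)}{b_1}-\frac{A_2(x)}{b_2}.$$

*Proof.* Here $U_i(s)=A_i(x)\int_s^{+\infty}t^{-1}e^{-b_it}\,dt$, so $U_1\ge U_2$. The two bounds in (4) thus agree, and their value follows from $\int_0^{+\infty}s\,\nu_{i,x}(ds)=A_i(x)/b_i$. ∎

*Remark 3.* If $\alpha_1=\alpha_2=\alpha$, or if $b_1=b_2=b$, the hypotheses of Theorem 2 hold at each $x$ after exchanging the indices if necessary. The distance $d_W(\tilde\mu_1,\tilde\mu_2)=\sup_xW\big(\tilde\mu_1((-\infty,x]),\tilde\mu_2((-\infty,x])\big)$ introduced in [3] then takes the values found there, namely

$$\alpha(\mathbb{R})\left|\frac1{b_1}-\frac1{b_2}\right|\qquad\text{and}\qquad\frac1b\,\sup_{x\in\mathbb{R}}|A_1(x)-A_2(x)|,$$

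respectively.
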